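# Posterior Normality for Long Memory Processes: A Semiparametric Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian (2024) estimates the long memory parameter $d$ through a log-periodogram regression whose errors receive a kernel stick-breaking mixture prior. Weak posterior consistency is obtained there by treating the regression data as independent and identically distributed.

We study this posterior under the actual law of the time series, using $m$ frequencies near zero. For linear processes with four moments and $-1/2<d<3/4$, the marginal posterior of $d$ is asymptotically normal in total variation. It is centred at a local Whittle estimator and has variance $1/(4m)$. When the bias is negligible, credible intervals have nominal asymptotic coverage and are shorter than least squares confidence intervals. We also obtain contraction at rate $m^{-1/2}$, up to logarithms, for the intercept and the error density. The innovations may be skewed or discrete.

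*Keywords:* non-Gaussian long memory processes, kernel stick-breaking process, log-periodogram, Bernstein–von Mises theorem

## 1. Introduction

Persistence in a time series is commonly summarised by the exponent $d$ in the approximation $f(\lambda)\approx G\lambda^{-2d}$ of the spectral density near zero. Positive values indicate long memory, negative values indicate antipersistence, and values $d\ge1/2$ indicate nonstationarity. Deciding between these regimes requires a reliable interval for $d$.

Given $x_1,\dots,x_n$, define the Fourier frequencies, the Fourier transform and the periodogram by
$$
\lambda_k=\frac{2\pi k}{n},\qquad X(\lambda)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nx_te^{it\lambda},\qquad I(\lambda)=|X(\lambda)|^2 .
$$
Two classical estimators use the first $m$ frequencies. Least squares regression of the log-periodogram has asymptotic variance $\pi^2/(24m)$ (Geweke and Porter-Hudak, 1983; Robinson, 1995a). The local Whittle estimator has asymptotic variance $1/(4m)$ (Robinson, 1995b). Its normal limit extends to $d<3/4$ (Velasco, 1999) and fails from $3/4$ onwards (Phillips and Shimotsu, 2004).

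Grazian (2024) gives a Bayesian version of the regression, with errors modelled by a frequency-dependent normal mixture. The main theorem of that paper states posterior consistency for the regression coefficients and, in the weak topology, for the error density. It gives no rate, and it assumes that the pairs of responses and frequencies are i.i.d. Periodogram ordinates of a long memory series are in general neither independent nor identically distributed, even after normalisation (Hurvich and Beltrao, 1993). The paper leaves open a Bernstein–von Mises theorem and the nonstationary case.

Here we replace the i.i.d. hypothesis by conditions on the series and the bandwidth. We then prove contraction rates and a Bernstein–von Mises theorem, including for nonstationary series with $d<3/4$.

Section 2 reviews related results. Section 3 describes the model and states the theorems. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

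## 2. Bayesian asymptotics for long memory and for regression with unknown errors

For stationary Gaussian series, Rousseau, Chopin and Liseo (2012) prove posterior consistency for $d$ and rates for the spectral density. The closest result to ours is that of Kruijer and Rousseau (2013), who obtain a normal limit for the posterior of $d$ under a fractional exponential sieve prior. They require a stationary Gaussian series whose short memory component is smooth at all frequencies. Tang et al. (2023) remove Gaussianity, but their result concerns consistency for the spectral density under short memory.

For independent regression data, Pelenis (2014) proves consistency with mean-zero mixtures of the type used below. Bernstein–von Mises theorems are available for symmetric errors (Chae, Kim and Kleijn, 2019) and for a normal working likelihood with unknown variance function (Norets, 2015). Log-periodogram errors are dependent and asymmetric, and here their whole density is estimated.

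Velasco (2000) and Faÿ (2010) analyse non-Gaussian log-periodogram regression by Edgeworth expansions for a fixed number of Fourier transforms, assuming a smooth innovation law. We borrow this idea, including the cancellation of odd terms by symmetry. We apply it after a small perturbation of the data, which is used only in the proofs and removes the need for smoothness. Our main step shows that approximate independence of four ordinates at a time controls the mixture likelihood at every relevant scale.

We also use the moment matching of Ghosal and van der Vaart (2001), the averaged likelihood ratio of van de Geer (1993), and the strategy of conditioning on the nuisance parameter (Castillo, 2012; Bickel and Kleijn, 2012).

## 3. Methods

Fix a pooling number $K\ge1$. For a trimming number $\ell$, a bandwidth $m=\ell+KN$ and $j=1,\dots,N$, put
$$
y_j=\log\sum_{k=1}^K I(\lambda_{\ell+(j-1)K+k}),\qquad \nu_j=\lambda_{\ell+jK},\qquad r(\lambda)=-\log\Big(4\sin^2\frac\lambda2\Big).
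$$
Let $r_j=r(\nu_j)$, let $\bar r$ be the average of the $r_j$, and let $z_j=r_j-\bar r$.

Following Grazian (2024), the posterior $\Pi(\cdot\mid y)$ is formed from the working likelihood $\prod_jg_\eta(y_j-c-dr_j\mid\nu_j)$, where
$$
g_\eta(u\mid\lambda)=\sum_{h\ge1}p_h(\lambda)b_h(u),\qquad p_h(\lambda)=V_hw_h(\lambda)\prod_{l<h}\{1-V_lw_l(\lambda)\},
$$
$$
b_h(u)=\pi_hN(u;\mu_h,\sigma_{1h}^2)+(1-\pi_h)N\Big(u;-\frac{\pi_h\mu_h}{1-\pi_h},\sigma_{2h}^2\Big).
$$
Here $w_1=1$ and $w_h(\lambda)=\exp\{-(\lambda-\psi_h)^2/\xi^2\}$ for $h\ge2$. The nuisance parameter $\eta$ collects $\xi$ and the variables indexed by $h$. If some $y_j=-\infty$, an event of vanishing probability, the posterior is defined arbitrarily.

Under the prior $\Pi$, $c\sim N(0,\sigma_c^2)$, and $d$ is uniform on a bounded open interval containing the true value. The variables indexed by $h$ are i.i.d. across $h$. Both $V_h$ and $\pi_h$ are beta, $\sigma_{1h}^2$ and $\sigma_{2h}^2$ are inverse gamma, and $\mu_h$ is normal with variance either fixed or proportional to $\sigma_{1h}^2$. All variables are otherwise independent, and the hyperparameters are fixed. We consider two priors for the kernel.

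- **Prior I** ($\kappa=1$). The scale $\xi$ is inverse gamma, and the knots $\psi_h$ are uniform on $(0,\pi]$ or on $(0,\lambda_m]$. This is Grazian's specification.
- **Prior II** ($\kappa=2$). The squared scale $\xi^2$ is inverse gamma, and the knots are uniform on $(0,\lambda_m]$.

The knots may also be uniform on the Fourier frequencies in these intervals.

The limiting law of the errors has density $q(u)=\exp(Ku-e^u)/\Gamma(K)$, with mean $\mu_q$ and variance $\sigma_q^2$. Fix $M>\sigma_q^2$ and let
$$
\mathcal C=\Big\{\eta:\int u^2g_\eta(u\mid\lambda)\,du<M\text{ for all }\lambda\in(0,\pi]\Big\}.
$$
Grazian's theorem restricts the prior to such a set. Unless stated otherwise, our posterior results hold both with and without conditioning on $\mathcal C$.

### 3.1. Asymptotic properties

**Assumptions:**

1. The increments satisfy $x_t-x_{t-1}=\sum_{s\in\mathbb Z}\chi_s\varepsilon_{t-s}$ with $\sum\chi_s^2<\infty$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one and finite fourth moment.
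2. Let $A(\lambda)=\sum_s\chi_se^{is\lambda}$ and $f(\lambda)=|A(\lambda)|^2/(2\pi|1-e^{i\lambda}|^2)$. For some $G>0$, $d_0\in(-1/2,3/4)$ and $\alpha\in(0,2]$, $f$ is differentiable on an interval $(0,\omega_0]$ and
$$
f(\lambda)=G\lambda^{-2d_0}\{1+O(\lambda^\alpha)\},\qquad f'(\lambda)=O(\lambda^{-1-2d_0})\qquad(\lambda\downarrow0).
$$
3. We have $\ell\to\infty$, $\ell/m\to0$, $\liminf\log m/\log n>0$, and
$$
\sqrt m\,(m/n)^\alpha=O(1),\qquad \sqrt m\,(m/n)^\kappa(\log n)^k\to0\quad\text{for every }k.
$$

Every stationary linear process with such innovations satisfies Assumption 1, and $f$ is then its spectral density. Assumption 2 consists of the local conditions of Robinson (1995a), with a wider range for $d_0$.

Write $L=\log n$, $g_0(u)=q(u+\mu_q)$ and $c_0=\log G+\mu_q$. Assumptions 1–3 are in force throughout.

**Theorem 1.** *Fix $C_0>0$ and let $B=[-C_0L,\log(C_0L)]$. There is $C$ such that, for large $n$, the set of $(c,d,\eta)$ with $\eta\in\mathcal C$ and*
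$$
g_\eta\big(u+\log G-c-(d-d_0)r_j\mid\nu_j\big)\ge(1-1/n)\,q(u)\qquad\text{for all }u\in B,\ j\le N
$$
*has $\Pi$-probability at least $\exp(-L^C)$.*

This is a quantitative substitute for Kullback–Leibler support. Being pointwise, it bounds the marginal likelihood from below without any independence.

**Theorem 2.** *There is $C$ such that, with $\epsilon_n=L^C/\sqrt m$, the posterior probability of*
$$
|d-d_0|\le\epsilon_n,\qquad\max_j\|g_\eta(\cdot-c-dr_j\mid\nu_j)-g_0(\cdot-c_0-d_0r_j)\|_1\le\epsilon_n
$$
*tends to one in probability. If the prior is conditioned on $\mathcal C$, the same holds for*
$$
|c-c_0|\le\epsilon_n,\qquad\max_j\|g_\eta(\cdot\mid\nu_j)-g_0\|_1\le\epsilon_n .
$$

Thus weak neighbourhoods of fixed size are replaced by shrinking $L^1$ neighbourhoods, uniformly over the frequencies used. The variance constraint is not needed for $d$.

For the main result, let $\hat d$ minimise $\sum_j\exp(y_j-dz_j)$. This is the pooled and trimmed local Whittle estimator.

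**Theorem 3.** *In probability,*
$$
\big\|\Pi(d\in\cdot\mid y)-N\big(\hat d,1/(4m)\big)\big\|_{TV}\to0,
$$
*and $\sqrt m(\hat d-d_0)=O_P(1)$. If also $\sqrt m(m/n)^\alpha\to0$, then $2\sqrt m(\hat d-d_0)$ converges in law to $N(0,1)$, and equal-tailed credible intervals for $d$ have their nominal coverage asymptotically.*

The variance $1/(4m)$ is the inverse Fisher information of the regression with $q$ known. The reason is that the posterior makes the mixture weights almost constant over the band. Once the errors do not depend on the regressor, ignorance of their density costs nothing for the slope, as in Bickel (1982).

## 4. Examples

A stationary invertible ARMA process, fractionally integrated to order $d_0\in(-1/2,3/4)$, satisfies Assumption 2 with $\alpha=2$. Take $m\asymp n^b$. Credible intervals are then asymptotically exact for $0<b<2/3$ under Prior I and for $0<b<4/5$ under Prior II, for any innovation law with four moments.

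The least squares estimator has asymptotic variance $K\sigma_q^2/(4m)$ (Robinson, 1995a), and $K\sigma_q^2>1$. For $K=1$, the ratio of the length of the credible interval to that of the least squares interval tends to $\sqrt6/\pi\approx0.78$.

If $\alpha<\kappa$, we may take $m\asymp n^{2\alpha/(2\alpha+1)}$. Theorem 3 then gives contraction at rate $n^{-\alpha/(2\alpha+1)}$, with no logarithmic factor. This is the order of the minimax lower bound of Giraitis, Robinson and Samarov (1997). For $\alpha=\kappa$, that order is reached up to a factor $n^{o(1)}$.

## 5. Conclusion

The mixture posterior gives valid asymptotic inference on $d$ for non-Gaussian, possibly nonstationary series, although its likelihood ignores the dependence between ordinates.

Our hypotheses and those of Grazian (2024) are not nested. That theorem concerns i.i.d. pairs with a general conditional error law, whereas ours concern responses computed from a series on a shrinking band. We do not cover regression on all frequencies, data-driven bandwidths, or $d_0\le-1/2$. The behaviour under Prior I for $m\ge n^{2/3}$ also remains open.

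## SUPPLEMENTARY MATERIAL

### Notation

Constants $C$ may change between occurrences, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one. Put
$$
\tau=\max\{(\sqrt m\,\lambda_m^\kappa)^{1/2},\,N^{-1/20}\}.
$$
Assumption 3 gives $m\le n^{4/5}$ and $\tau L^k\to0$ for every $k$. Also $\max|r_j|\le CL$, and Riemann sums give $\sum|z_j|=O(N)$ and $\mathcal I:=K\sum z_j^2\sim4m$. Define
$$
u_j=y_j-\log G-d_0r_j,\qquad\theta=d-d_0,\qquad a=c-\log G+\theta\bar r,
$$
$$
\mathcal L(a,\theta,\eta)=\prod_j\frac{g_\eta(u_j-a-\theta z_j\mid\nu_j)}{q(u_j)} .
$$
The posterior is proportional to $\mathcal L\,d\Pi$, or to $1_{\mathcal C}\mathcal L\,d\Pi$.

Let $Q$ be the law with density $q$, and let $\mathsf H(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. Take $C_0$ large, so that in particular $\int_{B^c}(1+e^u)\,dQ\le1/n$. Let $B'=B+[-1,1]$. On $B'$ we have $q\ge n^{-C}$, and the first two derivatives of $\log q$ are $O(L)$.

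### Proof of Theorem 1

Put $\sigma=L^{-4}$ and $B_*=[-L^2,2\log L]$. For $u\in B_*$ and complex $|\zeta|\le2L\sigma$,
$$
q(u+\zeta)/q(u)=\exp\{K\zeta-e^u(e^\zeta-1)\}=1+O(1/L).
$$
Let $Z,Z'$ be independent standard normals and define
$$
\tilde q(u)=1_{B_*}(u)\,\mathbb E[q(u+i\sigma Z);|Z|\le L].
$$
This function is real, and it equals $q\{1+O(1/L)\}$ on $B_*$. Its integral is $1+O(e^{-L^2/2})$, because $\int q(u+iy)\,du=1$ for $|y|\le L\sigma$ and the integral outside $B_*$ is $O(e^{-L^2/2})$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $u\in B$, the mean value property gives
$$
\phi_\sigma*\tilde q(u)=\mathbb E[q(u+\sigma(Z'+iZ));|Z'+iZ|\le L]+O(e^{-L^2/2})=q(u)+O(e^{-L^2/2}).
$$

Normalise $\tilde q$ and cut $B_*$ into $O(L^6)$ intervals of length at most $\sigma$. By Carathéodory's theorem, the restriction to each interval can be replaced by at most $k+1$ atoms with the same moments up to order $k=\lceil L^2\rceil$. Since $\|\phi_1^{(k)}\|_\infty\le(2^kk!)^{1/2}$, Taylor's formula shows that the convolution changes by $O(e^{-L^2})$. The resulting law $P^*$ has at most $L^C$ atoms, mean $\bar\mu\to\mu_q$, and variance tending to $\sigma_q^2$.

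Centre $P^*$. Repeatedly pairing a positive with a negative atom, so as to exhaust one of them, writes it as a mixture of $H\le L^C$ centred laws on at most two points. Hence
$$
\phi_\sigma*P^*(\cdot+\bar\mu)=\sum_{h\le H}p_h^*b_h^*,
$$
where $b_h^*$ has both scales equal to $\sigma$, $|\mu_h^*|\le2L^2$ and, after relabelling, $\pi_h^*\le1/2$. Let $V_h^*=p_h^*/\sum_{l\ge h}p_l^*$, so that $V_H^*=1$.

Consider the event on which $\xi\ge e^{L^2}$ and each of $c$, $d$ and $V_h,\pi_h,\mu_h,\sigma_{1h},\sigma_{2h}$, $h\le H$, is within $e^{-L^2}$ of its target. The targets of $c$ and $d$ are $\log G+\bar\mu$ and $d_0$. This event has probability at least $\exp(-L^C)$. On it, the first $H$ components alone contribute at least $q(u)-e^{-L^2/3}\ge(1-1/n)q(u)$ to the left side of the required inequality.

For every $\lambda$, these components contribute $\sigma_q^2+o(1)$ to the second moment. The others contribute at most
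$$
Ce^{-L^2}\sum_{h>H}\operatorname{Var}(b_h)\prod_{H<l<h}(1-V_l/2).
$$
The series is finite almost surely, since $\mathbb E\log^+\operatorname{Var}(b_h)<\infty$. It is independent of the event, and its law does not depend on $n$. So $\eta\in\mathcal C$ with conditional probability tending to one. ∎

### Auxiliary results

Let $W_j\in\mathbb R^{2K}$ collect the real and imaginary parts of $\sqrt2X(\lambda_k)/(Ge^{d_0r_j})^{1/2}$ over the frequencies pooled in $y_j$. Then $e^{u_j}=|W_j|^2/2$. The covariance bound below is of the type in Robinson (1995a) and Velasco (1999).

**Lemma 1.** *There are $\gamma>0$ and $\varrho\in(1/2,1)$ such that $W_j=\sum_tv_{jt}\varepsilon_t$ with $\max_t|v_{jt}|\le\beta_j:=n^{-\gamma}j^{-1/2}$, and, for $i\le j$,*
$$
\|\operatorname{Cov}(W_i,W_j)-1_{i=j}\mathrm{Id}\|\le C(\ell+i)^{-\varrho}+C\lambda_m^\alpha1_{i=j}.
$$

*Proof.* For $\ell<|k|\le m$, the functions $\varphi_k(\omega)=(2\pi n)^{-1/2}\sum_{s=1}^ne^{is(\lambda_k-\omega)}$ are orthonormal on $[-\pi,\pi]$. Write $x_s-x_0$ as a sum of increments and use $\sum_se^{is\lambda_k}=0$. The coefficients of the $\varepsilon_t$ in $X(\lambda_k)$ are then the Fourier coefficients of $A(\omega)\varphi_k(\omega)/(1-e^{i\omega})$. They are bounded by $C\int\sqrt f|\varphi_k|$, and Parseval's identity gives
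$$
\mathbb EX(\lambda_k)\overline{X(\lambda_l)}=\int f\varphi_k\bar\varphi_l .
$$

Put $\omega=2\pi x/n$ and $\rho_k=(f/f(\lambda_k))^{1/2}$, and define
$$
D_k(x)=\frac{\min(1,|x|)}{1+|x-k|},\qquad E_k(x)=\min(1,|x|)\frac{1+|x/k|^{-d_0}}{|k|+|x|}.
$$
Then $|\varphi_k|\le C\sqrt nD_k$. Assumption 2 gives $|\rho_k-1|D_k\le CE_k$ for $|\omega|\le\omega_0$, the derivative bound being used when $|x-k|\le|k|/2$.

Fix $1/2<\varrho<\min(1,2-2d_0)$ and let $k_0=\min(|k|,|l|)$. The function $t(1+t^{-d_0})/(1+t)$ is comparable to a nondecreasing one, so $E_k,E_l\le CE_{k_0}$. Moreover,
$$
\int E_{k_0}^2\,dx\le C\Big(\frac{\log k_0}{k_0}+k_0^{2d_0-2}\Big),\qquad
\int E_{k_0}D_l\,dx\le C\Big(\frac{\log|l|}{\sqrt{k_0|l|}}+\frac1{k_0}\Big).
$$
The second bound follows by splitting at $|x-l|=|l|/2$, and it also holds with $k$ in place of $l$. All these quantities are $O(k_0^{-\varrho})$.

Now write $\rho_k\rho_l-1=(\rho_k-1)(\rho_l-1)+(\rho_k-1)+(\rho_l-1)$. On $|\omega|>\omega_0$, $f$ is integrable and $|\varphi_k|\le Cn^{-1/2}$, so that region contributes $O(1/k_0)$. Hence
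$$
\int(\rho_k\rho_l-1)\varphi_k\bar\varphi_l=O(k_0^{-\varrho}).
$$
The covariance claim follows, since $f(\lambda_k)/(Ge^{d_0r_j})=1+O((\ell+j)^{-1}+\lambda_m^\alpha)$ within the $j$th pool.

With $d^-=\max(-d_0,0)<1/2$, the same estimates give $\int\rho_k|\varphi_k|\le CLn^{-1/2}(n/k)^{d^-}$ for $k>0$. Thus $|v_{jt}|^2\le CL^2j^{-1}(m/n)^{1-2d^-}$, which proves the first claim. ∎

**Lemma 2.** *On an enlarged probability space there are arrays $(u_j^+)$ and $(u_j^-)$ with the same law and the following properties.*

*(a) W.h.p., all $u_j,u_j^\pm$ lie in $B$, and*
$$
\sum_j\{(u_j^+-u_j)^2+(u_j^--u_j)^2+|u_j^++u_j^--2u_j|\}\le n^{-\gamma}.
$$

*(b) For $j\ge L^7$, $u_j^+$ has density at most $2q$ on $B'$. Let $J$ be a set of such indices, let $|t_j|\le1$, and let $A_j\subset B'$ satisfy $Q(A_j)\le p$. Put $e=|J|p$, $\varsigma_J=\sum_{j\in J}1/j$ and $S=\sum_{j\in J}t_j\{1_{A_j}(u_j^+)-Q(A_j)\}$. Then*
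$$
\mathbb ES^2\le L^Ce,\qquad\mathbb ES^4\le L^C\{(1+e)^2+e^3p\,\varsigma_J\}.
$$

*Proof.* **Step 1: construction.** Ignore any $t$ for which all $v_{jt}$ vanish, and let $H_t=1/(L\max_j|v_{jt}|)$. Then
$$
\sum_tH_t^{-4}\le L^4\sum_{j,t}|v_{jt}|^4\le CL^4\sum_j\beta_j^2\to0 .
$$
Set $\tilde\varepsilon_t=\varepsilon_t1\{|\varepsilon_t|\le H_t\}\pm H_t\iota_t$ with independent Bernoulli variables $\iota_t$. Choose the sign and the success probability, which is $O(H_t^{-4})$, to make the mean zero. W.h.p., $\tilde\varepsilon_t=\varepsilon_t$ for all $t$. Also $|v_{jt}\tilde\varepsilon_t|\le2/L$, $\mathbb E\tilde\varepsilon_t^4\le C$ and $\mathbb E\tilde\varepsilon_t^2=1+O(H_t^{-2})$. By Cauchy–Schwarz, this replacement changes $\operatorname{Cov}(W_i,W_j)$ by $O(\beta_j)$.

With $\delta_j=L\beta_j$ and independent standard normal vectors $Z_j$, define
$$
W_j^\pm=\sum_tv_{jt}\tilde\varepsilon_t\pm\delta_jZ_j,\qquad u_j^\pm=\log(|W_j^\pm|^2/2).
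$$

**Step 2: joint densities.** Take $L^7\le j=j_1<\dots<j_k$ with $k\le4$. Stack the $W_{j_i}^+$ into $W$ and the $v_{j_it}$ into $v_t$. Then $\operatorname{Cov}(W)=\mathrm{Id}+E$ with $\|E\|\le Cj^{-1/2}$. Let $\mathcal M(\zeta)=\mathbb Ee^{\zeta^\top W}$. For real $|x|\le L$ we have $\mathcal M(x)\le e^{C|x|^2}$.

For $|x|^2\le CL$, the density of $W$ at $x$ is
$$
(2\pi)^{-2Kk}\int e^{-\zeta^\top x}\mathcal M(\zeta)\,dy,\qquad\zeta=x+iy.
$$
Let $\mathcal D=\{y:|y_i|\le\epsilon/\beta_{j_i}\text{ for all }i\}$, with $\epsilon$ a small constant. The Gaussian factors of $\mathcal M$ bound the integral outside $\mathcal D$ by $e^{-L^2/C}$.

On $\mathcal D$, the numbers $s_t=\zeta^\top v_t$ satisfy $|s_t|\le\min(5\epsilon,2\beta_j|\zeta|)$, $\sum|s_t|^2\le C|\zeta|^2$ and $|\tilde\varepsilon_t\operatorname{Re}s_t|\le1$. Expanding each factor to third order gives
$$
e^{-\zeta^\top x}\mathcal M(\zeta)=e^{-|x|^2/2-|y|^2/2+Y},\qquad Y=\tfrac12\zeta^\top E\zeta+P_3(\zeta)+O\Big(\sum_t|s_t|^4\Big),
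$$
where $P_3$ is a homogeneous cubic with $|P_3|\le C\sum|s_t|^3$. If $|\zeta|\le L$, then $|Y|\le Cj^{-1/2}L^3\le1$. Otherwise $|\zeta|^2\le2|y|^2$, and $|Y|\le|y|^2/4$ for small $\epsilon$. Therefore
$$
e^Y=1+\tfrac12\zeta^\top E\zeta+P_3(\zeta)+O\big(j^{-1}(1+|\zeta|)^6e^{|y|^2/4}\big).
$$
After integration, the density of $W$ is the standard normal density multiplied by
$$
1+\tfrac12(x^\top Ex-\operatorname{tr}E)+(\text{an odd polynomial in }x)+O(L^3/j).
$$
Averaging over the direction of each of the $k$ blocks removes the odd polynomial and the off-diagonal blocks of $E$. Hence $(u_{j_i}^+)_{i\le k}$ has, on $(B')^k$, the density
$$
\prod_iq(u_i)\,\Big\{1+\sum_i\Upsilon_{j_i}(u_i)+O(L^3/j_1)\Big\},\tag{1}
$$
where $\Upsilon_j(u)=\frac12\operatorname{tr}(\operatorname{Cov}W_j^+-\mathrm{Id})(e^u/K-1)=O(Lj^{-1/2})$.

**Step 3: part (a).** For a single block, $\|E\|\to0$ uniformly in $j\ge1$, because $\ell\to\infty$. The estimates above with $x=0$ give $\int|\mathcal M(iy)|\,dy\le C$. So every $W_j^+$ has density at most $C$.

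Union and Chernoff bounds now show that, w.h.p., for all $j$,
$$
|W_j^+|\ge L^2\delta_j,\qquad|Z_j|\le L,\qquad|W_j^\pm|^2\le CL,\qquad W_j=(W_j^++W_j^-)/2 .
$$
This gives the inclusion in $B$. By Taylor's formula for $\log|x|^2$, the sum in (a) is then at most
$$
CL^2\sum_j\delta_j^2|W_j^+|^{-2}1\{|W_j^+|\ge\delta_j\}.
$$
This has mean at most $L^Cn^{-2\gamma}$, and Markov's inequality applies.

**Step 4: part (b).** We may assume $p\le1$. Formula (1) with $k=1$ gives the density bound and
$$
|\mathbb ES|\le CLp\sum_{j\in J}j^{-1/2}\le L^C\sqrt e .
$$
For $k\le4$ distinct indices, (1) shows that the joint probability of the events $u_j^+\in A_j$ differs from the product of their probabilities by $O(L^3p^k/j_1)$.

Expand the second and fourth central moments of $S$. A positive power of a centred indicator equals a bounded multiple of the indicator plus a constant of order $p$. So a term with $k$ distinct indices differs from its value under independence by $O(L^3p^k/j_1)$. These differences sum to $O(L^3e^{k-1}p\,\varsigma_J)$. Under independence the two moments are $O(e)$ and $O(e+e^2)$. Since $\varsigma_J\le L$, the bounds follow. ∎

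Write $\bar g(u\mid\lambda)=\sum_{h\le n^3}p_h(\lambda)b_h(u)$ and $\bar g_j=\bar g(\cdot\mid\nu_j)$. Define the complexity
$$
T=\max\{1,\ c^2,\ \xi^{-\kappa},\ \sigma_{1h}^{-2},\ \sigma_{2h}^{-2}:h\le n^3\}.
$$
Treating separately the points within $R\ge1$ standard deviations of each component mean gives
$$
|\bar g_j^{(k)}|\le C(R\sqrt T)^k\big(\bar g_j+\sqrt Te^{-R^2/3}\big),\qquad k=1,2.\tag{2}
$$

**Lemma 3.** *If $|\operatorname{Im}\lambda|\le\xi/(8L)$, then $\sum_{h\le n^3}|p_h(\lambda)|\le3$. For all $i,j\le N$,*
$$
\sum_{h\le n^3}|p_h(\nu_i)-p_h(\nu_j)|\le CL(\lambda_m/\xi)^\kappa\le CL\tau^2N^{-1/2}T .
$$

*Proof.* Let $\zeta=V_hw_h(\lambda)$, so that $|\zeta|\le8/7$. If $h=1$ or $|\operatorname{Re}\lambda-\psi_h|\le L\xi$, then $|\arg\zeta|\le1/4$, and
$$
|1-\zeta|\le\big|1-|\zeta|\big|+|\zeta|/4\le1-|\zeta|/2 .
$$
Otherwise $|\zeta|\le2e^{-L^2}$. In both cases $|1-\zeta|\le(1-|\zeta|/2)(1+4e^{-L^2})$. Telescoping bounds the first sum by $2(1+4e^{-L^2})^{n^3}\le3$.

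For Prior I, the second claim follows from Cauchy's estimate. For Prior II, let $p_h^0=V_h\prod_{l<h}(1-V_l)$. Then $p_h(\nu_j)\ge(1-\lambda_m^2/\xi^2)p_h^0$ and $\sum p_h^0=1$. Hence $\sum_h|p_h(\nu_j)-p_h^0|\le2\lambda_m^2/\xi^2$. ∎

**Lemma 4.** *Let $F(s,t)$ be holomorphic and bounded by $n^C$ for $|s|,|t|\le4$. Let $U$ be the product of the uniform law on an equispaced grid of at least $L^3$ points from $-1$ to $1$ and the uniform law on $[-1,1]$. Then*
$$
\|F\|_{C^2([-1,1]^2)}\le L^C\Big(\int|F|\,dU+1/n\Big).
$$

*Proof.* A Taylor polynomial $P$ of degree $k=O(L)$ approximates $F$ within $1/n$ in $C^2$. Markov's inequality for polynomials gives $\|\partial P\|_\infty\le k^2\|P\|_\infty$ for each partial derivative. Hence $\|P\|_{C^2}\le Ck^4\|P\|_\infty$. Also $|P|\ge\|P\|_\infty/2$ on a square of side $1/(4k^2)$, whose $U$-measure is at least $k^{-4}/C$. ∎

Let $\mathcal S$ be the set of parameters with $T\le NL^2$ and
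$$
\max_j\sum_{h>n^3}p_h(\nu_j)(1+\sigma_{1h}^{-1}+\sigma_{2h}^{-1})\le e^{-n}.\tag{3}
$$
Put $\mathsf H_j=\mathsf H(\bar g_j(\cdot-a-\theta z_j),q)$. The next lemma shows that complexity $T$ gains less in likelihood than it costs under the prior.

**Lemma 5.** *W.h.p., for all parameters in $\mathcal S$,*
$$
\log\mathcal L\le-\frac1{16}\sum_j\mathsf H_j^2+\frac TL+L^C\big(1+\tau^{-1/2}\sqrt N\,1\{|\theta|>\tau\}\big).
$$

*Proof.* Round $T$ up to a power of two, so that $T\le2NL^2$. Fix such a value and a point $\theta_0\in\tau\mathbb Z$, and consider the parameters with this value and $|\theta-\theta_0|\le\tau$. Put $D=\sqrt T+\tau T$.

**Step 1: perturbation.** Let $F_j(u)=\bar g_j(u-a-\theta z_j)/q(u)$, and for $x\ge0$ let
$$
\Psi(x)=2\log\frac{1+x}2\ge\log x,\qquad\Phi(x)=x-1-\Psi(x)\ge\frac{(\sqrt x-1)^2}8 .
$$
The last inequality follows from $y-1-\log y\ge(\sqrt y-1)^2$ with $y=(1+x)/2$.

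On $B'$ we have $|\Psi(F_j)|\le CL$. By (2) with $R=L$, the first two derivatives of $\Psi(F_j)$ are bounded there by $L^CT$. So (3) and Lemma 2(a) give
$$
\log\mathcal L\le\frac12\sum_\pm\sum_j\Psi(F_j(u_j^\pm))+L^Cn^{-\gamma}T+1.\tag{4}
$$
We treat the plus sign. The other is identical.

**Step 2: cells.** Divide the indices $j\ge L^7$ into groups $J$ by cutting the range of $\log\nu_j$ into intervals of length $L^{-2}(1+\tau\sqrt T)^{-1}$. Drop the groups with fewer than $L^3$ elements. All omitted indices together contribute at most $L^CD$ to (4) and to $\sum\mathsf H_j^2$.

Partition the line into intervals $A$ of length $L^{-2}T^{-1/2}$. Retain those cells
$$
R=\{(j,u):j\in J,\ u-\theta_0r_j\in A\}
$$
that meet $J\times B$. There are at most $L^CD$ of them. On each, $u$ varies by $O(L^{-2})$, so $q$ varies by a factor of at most two. Give $R$ coordinates $(s,t)\in[-1,1]^2$, affine in $\nu_j$ and in $u-\theta_0r_j$.

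Let $\mathbb P=\sum_j\delta_{(j,u_j^+)}$, let $\mathbb Q$ be counting measure times $Q$, and let $e_R=\mathbb Q(R)$. With $\mathsf m$ equal to Lebesgue measure on $[-1,1]$ plus a unit mass at $1$, define
$$
\Delta_R=\iint\big|(\mathbb P-\mathbb Q)(R\cap\{s\le s',t\le t'\})\big|\,d\mathsf m(s')\,d\mathsf m(t').
$$
Integration by parts in each variable gives $|(\mathbb P-\mathbb Q)(\varphi1_R)|\le\|\varphi\|_{C^2}\Delta_R$.

Let $\Xi^+=\sum_R\Delta_R^2/(1+e_R)$. It depends on the parameters only through $(T,\theta_0)$. Lemma 2(b) with $p=2e_R/|J|$, together with Minkowski's inequality, gives
$$
\mathbb E\,\Xi^+\le L^CD,\qquad\|\Xi^+\|_{L^2}\le L^C\sum_R\Big(1+e_R\sqrt{\varsigma_J/|J|}\Big)\le L^C(D+\sqrt N).\tag{5}
$$
For the last step, the $e_R$ of a group sum to at most $|J|$, and $\sum_J\sqrt{|J|\varsigma_J}\le\sqrt{NL}$.

**Step 3: one cell.** In the variables $\lambda$ and $v=u-\theta_0r(\lambda)$, the functions $F_j$ are restrictions of
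$$
F=\frac{\bar g\big(v+(\theta_0-\theta)r(\lambda)+\theta\bar r-a\mid\lambda\big)}{q(v+\theta_0r(\lambda))}.
$$
Let $s,t$ be complex with $|s|,|t|\le4$. For both priors $\lambda_mT^{1/\kappa}\le\tau\sqrt T$, so $|\operatorname{Im}\lambda|\le CL^{-2}T^{-1/\kappa}\le\xi/(8L)$. The argument of $\bar g$ has imaginary part at most $T^{-1/2}$ in absolute value. By Lemma 3, the numerator is therefore bounded by $3\sqrt T$. The argument of $q$ is within $O(L^{-2})$ of $B$, so the denominator has modulus at least $n^{-C}$. Thus Lemma 4 applies to $F-1$.

Let $\bar\Phi_R$ be the $\mathbb Q$-average of $\Phi(F)$ over $R$. We claim that
$$
(\mathbb P-\mathbb Q)(\Psi(F)1_R)\le\tfrac12e_R\bar\Phi_R+L^C\Big(1+\frac{\Delta_R^2}{1+e_R}\Big).\tag{6}
$$
Suppose first that $\bar\Phi_R\le L^2$. We have $|x-1|\le C\{\Phi(x)^{1/2}+\Phi(x)\}$, $\Psi(1)=0$ and $|\Psi'|,|\Psi''|\le2$. Lemma 4 therefore gives $\|\Psi(F)\|_{C^2}\le L^C(\bar\Phi_R^{1/2}+1/n)$. Multiplying by $\Delta_R$ and using $xy\le(1+e_R)x^2/4+y^2/(1+e_R)$ yields (6).

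If $\bar\Phi_R>L^2$, the left side of (6) is at most $CL(2e_R+\Delta_R)$. Then (6) follows from $\Delta_R\le1+e_R+\Delta_R^2/(1+e_R)$.

**Step 4: summation.** For a retained index $j$, let $B_j\supset B$ be the union of the sections of its cells. Since $\int F_j\,dQ\le1$,
$$
\int_{B_j}(\Psi+\tfrac12\Phi)(F_j)\,dQ\le Q(B^c)-\int_{B_j^c}F_j\,dQ-\frac1{16}\int_{B_j}(\sqrt{F_j}-1)^2dQ\le\frac2n-\frac{\mathsf H_j^2}{16}.
$$
Summing (6) over the cells and using (4), we obtain
$$
\log\mathcal L\le-\frac1{16}\sum_j\mathsf H_j^2+L^C(D+\Xi^++\Xi^-+n^{-\gamma}T).
$$

There are $O(L)$ values of $T$ and $O(1/\tau)$ values of $\theta_0$. By (5) and Chebyshev's inequality, w.h.p. all these pairs satisfy
$$
\Xi^\pm\le L^C\tau^{-1/2}(D+\sqrt N)\le L^C(\tau^{1/2}T+\tau^{-1/2}\sqrt N).
$$
When $|\theta|\le\tau$ we take $\theta_0=0$. The first bound in (5) then gives $\Xi^\pm\le L^CD$ for all $T$, w.h.p. Finally, $L^C\sqrt T\le T/L^2+L^{2C+2}$ and $L^C(\tau^{1/2}+n^{-\gamma})=o(1/L)$. This proves the lemma, also for the unrounded $T$. ∎

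### Proof of Theorem 2

By Theorem 1 and Lemma 2(a), the normalising constant of the posterior is at least $\exp(-L^C)$ w.h.p.

**Step 1: reduction to $\mathcal S$.** Normal and gamma tails give $\Pi(T>t)\le Cn^3e^{-t/C}$. Hence $\int e^{2T/L}d\Pi\le Cn^3$.

If $T\le NL^2$, then $\xi\ge1/n$. Given any $\xi\ge1/n$, we have $\mathbb E[V_hw_h(\nu_j)]\ge1/(Cn)$. Each sum in (3) then has conditional mean at most $Ce^{-n^2/C}$. It follows that $\Pi(\mathcal S^c)\le e^{-NL^2/C}$.

Weights and atoms are independent. So, when all $u_j\in B$, the inequalities of Hölder and Jensen give
$$
\int\mathcal L^2d\Pi\le n^{CN}\,\mathbb E\max(\sigma_{11}^{-2N},\sigma_{21}^{-2N})\le e^{CNL}.
$$
By Cauchy–Schwarz, $\Pi(\mathcal S^c\mid y)\to0$ in probability.

**Step 2: identification.** Choose $i\in[N/8,N/4]$ and $j\in[N/2,N]$ for which $\mathsf H_i^2$ and $\mathsf H_j^2$ are at most $CN^{-1}\sum_k\mathsf H_k^2$. Then $z_i-z_j$ is bounded above and away from zero. Also $\|q(\cdot+t)-q\|_1\ge|t|/C$ for bounded $t$. Hence, by Lemma 3,
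$$
|\theta|\le C\|q(\cdot+\theta z_i)-q(\cdot+\theta z_j)\|_1\le C\Big(\frac1N\sum_k\mathsf H_k^2\Big)^{1/2}+CL\tau^2N^{-1/2}T.\tag{7}
$$

**Step 3: contraction.** Let $\Omega=\sum_j\mathsf H_j^2/16+T/L$. Lemma 5 gives
$$
\int_{\mathcal S\cap\{\Omega>x\}}\mathcal L\,d\Pi\le Cn^3\exp\big(-x+L^C\tau^{-1/2}\sqrt N\big).
$$
So the posterior concentrates on $\Omega\le L^C\tau^{-1/2}\sqrt N$. There, (7) gives
$$
|\theta|\le L^C(\tau^{-1/4}N^{-1/4}+\tau^{3/2})\le\tau .
$$
Now repeat the argument on $\{|\theta|\le\tau\}$, where Lemma 5 has no term in $\sqrt N$. The posterior concentrates on the part of $\mathcal S$ where
$$
T\le L^C,\qquad|\theta|\le L^C/\sqrt N,\qquad\mathsf H(\bar g_{j_*}(\cdot-a),q)\le L^C/\sqrt N\ \text{ for some }j_*.\tag{8}
$$
The last bound uses $\mathsf H(q(\cdot+t),q)\le C|t|$. Together with (3) and Lemma 3, this proves the first assertion.

On $\mathcal C$, the density $g=g_\eta(\cdot-a\mid\nu_{j_*})$ has mean $a$ and variance at most $M$. By Cauchy–Schwarz,
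$$
|a-\mu_q|=\Big|\int(u-\mu_q)(g-q)\,du\Big|\le\mathsf H(g,q)\big[2\{M+\sigma_q^2+(a-\mu_q)^2\}\big]^{1/2}.
$$
Thus $|a-\mu_q|\le L^C/\sqrt N$. Since $c-c_0=a-\mu_q-\theta\bar r$, the second assertion follows. ∎

### Proof of Theorem 3

**Step 1: the score.** Let $S_n=\sum_jz_je^{u_j}$. Lemma 1 and $\sum z_j=0$ give
$$
\mathbb ES_n=O(LN^{1-\varrho}+N\lambda_m^\alpha).
$$
The indices $j\le N^{1/4}$ contribute $o(\sqrt N)$ to $S_n$ in $L^1$. The remaining sum is a quadratic form $\varepsilon^\top\mathbf M\varepsilon$ with $\mathbf M=\frac12\mathbf V^\top\mathbf Z\mathbf V$. Here $\mathbf V$ stacks the $v_{jt}$, and the diagonal matrix $\mathbf Z$ repeats each $z_j$ exactly $2K$ times.

Since $\varrho>1/2$, Lemma 1 gives $\|\mathbf V\mathbf V^\top-\mathrm{Id}\|_F^2\le N^{1-\epsilon}$ for some $\epsilon>0$. Hence $\|\mathbf M\|_{op}=o(\sqrt N)$ and $2\|\mathbf M\|_F^2\sim\mathcal I$. Moreover $\max_t|\mathbf M_{tt}|\le CL\sum\beta_j^2\to0$ and $\sum_t|\mathbf M_{tt}|=O(N)$. The diagonal part therefore has variance $o(N)$.

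We use the following result of de Jong (1987). A symmetric quadratic form with zero diagonal, in centred i.i.d. variables with four moments, is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero. It extends to infinite matrices by $L^2$ approximation. Consequently,
$$
(S_n-\mathbb ES_n)/\sqrt{\mathcal I}\Rightarrow N(0,1),\qquad\mathbb ES_n/\sqrt{\mathcal I}=o(1)+O(\sqrt m\lambda_m^\alpha).\tag{9}
$$

**Step 2: the fitted densities.** Fix a large $C_1$ and let $\Theta=\{|\theta|\le L^{C_1}/\sqrt N\}$. Let $\mathcal G$ be the set of $(a,\eta)$ such that:

- condition (3) holds;
- $|a|$, $\xi^{-\kappa}$, and $\sigma_{1h}^{-2},\sigma_{2h}^{-2}$ for $h\le n^3$, are at most $t_1:=L^{C_1}$;
- $\mathsf H(\bar g_{j_*}(\cdot-a),q)\le L^{C_1}/\sqrt N$ for some $j_*$.

By (8), the posterior mass of $\mathcal G\times\Theta$ tends to one in probability. All bounds below are uniform on this set. Put $\Lambda_j=\log\{\bar g_j(\cdot-a)/q\}$.

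By Lemma 3, $\|\bar g_j(\cdot-a)-q\|_1\to0$. So $\bar g_j(\cdot-a)\ge1/C$ somewhere in $[0,1]$. For $\sigma^{-2}\le t_1$,
$$
\phi_\sigma(x+y)\ge t_1^{-1/2}e^{-t_1y^2}\phi_\sigma(x)^2 .
$$
Jensen's inequality then gives $\bar g_j(\cdot-a)\ge\exp(-L^C)$ on $B'$. Hence the tail (3) changes $\log\mathcal L$ by $o(1)$ w.h.p. Also, (2) with $R$ a large power of $L$ gives
$$
|\Lambda_j'|+|\Lambda_j''|\le L^C\quad\text{on }B'.\tag{10}
$$

Let $B_1=\{q\ge\tau/\sqrt N\}$, which is an interval in $B$. Take an interval of length $L^{-2-C_1}$ centred within $L^{-2}$ of $B_1$. The average of $(e^{\Lambda_{j_*}/2}-1)^2$ over it is at most $L^C/(\tau\sqrt N)\le L^C\tau^9$. Apply Lemma 4, in one variable, to $e^{\Lambda_{j_*}}-1$. It shows that $\Lambda_{j_*}$ and its first two derivatives are bounded by $\tau$ within $L^{-2}$ of $B_1$.

By Lemma 3, $\bar g_j-\bar g_{j_*}$ and its first two derivatives are bounded by $L^C\tau^2/\sqrt N$. Use these two facts on $B_1$, and (10) off $B_1$. For $u\in B$ and $|t|\le L^{-2}$ they give
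$$
|\Lambda_j'(u)-\Lambda_{j_*}'(u)1_{B_1}(u)|\le\frac{L^C\tau}{\sqrt Nq(u)},\qquad|\Lambda_j''(u+t)|\le L^C\tau\Big(1+\frac1{\sqrt Nq(u)}\Big).\tag{11}
$$

**Step 3: local expansion.** Lemma 2(b) gives
$$
\sum_{j\ge L^7}1_B(u_j^+)/q(u_j^+)=O_P(NL).\tag{12}
$$
For deterministic $|t_j|\le L^C$ and a deterministic interval $A\subset B$, the same lemma and integration by parts give
$$
\sup_{\|\varphi\|_{C^1(A)}\le1}\Big|\sum_{j\ge L^7}t_j\Big\{(\varphi1_A)(u_j^+)-\int_A\varphi\,dQ\Big\}\Big|=O_P(L^C\sqrt N).\tag{13}
$$

Consider $\sum_j\{\Lambda_j(u_j-\theta z_j)-\Lambda_j(u_j)\}$. By (10) and Lemma 2(a), dropping the indices $j<L^7$ and replacing $u_j$ by $u_j^+$ changes it by $o_P(1)$. Taylor's formula, (11) and (12) then reduce it to
$$
-\theta\sum_{j\ge L^7}z_j(\Lambda_{j_*}'1_{B_1})(u_j^+)+O_P(L^C\tau).
$$
This is $o_P(1)$ by (13), since $\|\Lambda_{j_*}'\|_{C^1(B_1)}\le2\tau$ and $\sum_{j\ge L^7}z_j=O(L^8)$.

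Next, (13) applied to $e^u$, with Lemma 2(a), gives $\sum z_j^2e^{u_j}=\mathcal I+O_P(L^C\sqrt N)$. Therefore
$$
\sum_j\log\frac{q(u_j-\theta z_j)}{q(u_j)}=\sum_je^{u_j}(1-e^{-\theta z_j})=\theta S_n-\tfrac12\theta^2\mathcal I+o_P(1).\tag{14}
$$
Combining the two expansions,
$$
\sup_{\mathcal G\times\Theta}\Big|\log\frac{\mathcal L(a,\theta,\eta)}{\mathcal L(a,0,\eta)}-\theta S_n+\tfrac12\theta^2\mathcal I\Big|=o_P(1).
$$

**Step 4: the posterior.** For $\theta\in\Theta$, the prior density of $(a,\theta)$ is proportional to $\exp\{-(a+\log G-\theta\bar r)^2/(2\sigma_c^2)\}$. Its ratio to its value at $\theta=0$ tends to one uniformly on $\mathcal G\times\Theta$. The constraint $\mathcal C$ involves only $\eta$.

Integrating out $(a,\eta)$, the posterior density of $\theta$ given $\mathcal G\times\Theta$ is proportional to $\exp\{\theta S_n-\theta^2\mathcal I/2+o_P(1)\}$, uniformly on $\Theta$. By (9), the law $N(S_n/\mathcal I,1/\mathcal I)$ gives $\Theta$ mass tending to one in probability. It therefore approximates the marginal posterior of $\theta$ in total variation.

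Finally, $\hat d-d_0$ maximises the concave function in (14). Hence $\hat d-d_0=S_n/\mathcal I+o_P(m^{-1/2})$. Since $\mathcal I\sim4m$, the total variation statement follows, and (9) gives the statements on $\hat d$. Posterior quantiles differ by $o_P(m^{-1/2})$ from those of $N(\hat d,1/(4m))$, which gives the coverage. ∎

## References

- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.
- Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* 40.
- Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152.
- Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* 29.
- de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.
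- Faÿ, G. (2010). Moment bounds for non-linear functionals of the periodogram. *Stochastic Process. Appl.* 120.
- Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. *J. Time Ser. Anal.* 4.
- Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18.
- Grazian, C. (2024). Bayesian consistency for long memory processes: a semiparametric perspective. arXiv:2406.12780.
- Hurvich, C. M. and Beltrao, K. I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. *J. Time Ser. Anal.* 14.
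- Kruijer, W. and Rousseau, J. (2013). Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. *Electron. J. Stat.* 7.
- Norets, A. (2015). Bayesian regression with nonparametric heteroskedasticity. *J. Econometrics* 185.
- Pelenis, J. (2014). Bayesian regression with heteroscedastic error density and parametric mean function. *J. Econometrics* 178.
- Phillips, P. C. B. and Shimotsu, K. (2004). Local Whittle estimation in nonstationary and unit root cases. *Ann. Statist.* 32.
- Robinson, P. M. (1995a). Log-periodogram regression of time series with long range dependence. *Ann. Statist.* 23.
- Robinson, P. M. (1995b). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* 23.
- Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.* 40.
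- Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Posterior consistency for the spectral density of non-Gaussian stationary time series. *Scand. J. Stat.* 50.
- van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21.
- Velasco, C. (1999). Gaussian semiparametric estimation of non-stationary time series. *J. Time Ser. Anal.* 20.
- Velasco, C. (2000). Non-Gaussian log-periodogram regression. *Econometric Theory* 16.
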